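# Smooth Strongly Convex Programs with $m$ Constraints Can Be Solved with $O((m+\sqrt\kappa)\log(1/\varepsilon))$ Expected Gradients of the Lagrangian

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimization of a strongly convex cost subject to $m$ convex constraints, all with Lipschitz continuous gradients. A strictly feasible point and the convexity and smoothness constants are assumed known. Work is counted in exact evaluations of the gradient of the Lagrangian, each of which yields the function values and one weighted sum of the gradients.

We construct a randomized method of feasible directions which attains accuracy $\varepsilon$ with $O((m+\sqrt\kappa)\log(K/\varepsilon))$ expected evaluations. Here $\kappa$ is a condition number and $K$ depends on $m$ and the initial data. The earlier bounds known to us for linearly convergent methods contain the product $m\sqrt\kappa$. The iterates are feasible, although trial points need not be, and no nondegeneracy is assumed. Asymptotically, $m$ can be replaced by the number of active constraints. For the underlying minimax problem, with $\kappa\ge\max\{8,m^2\}$ and small $\varepsilon$, the bound is optimal within a constant factor among methods whose answer is always correct.

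## 1. INTRODUCTION

Pironneau and Polak [15] gave two methods of feasible directions whose linear rate does not depend on the number of variables. In both, the direction is a single combination $-\sum_ju^j\nabla f^j(z)$. To find the weights $u^j$, however, one computes the gradient of every constraint, or of every nearly active one, and solves a quadratic program. Their paper ends by observing that the cost of direction finding can cancel the advantage in rate when many constraints are active, and by asking for a cheaper subprocedure.

A weighted sum of gradients with known weights is inexpensive. One adjoint calculation produces it at a small multiple of the cost of evaluating the functions [9], whereas the whole Jacobian generally takes $m$ such calculations. We therefore ask how many weighted sums are needed for each digit of accuracy.

With $\kappa$ as in (2.3) below, the estimates in [15] give a number of order at least $m\kappa$. The accelerated methods of Nesterov ([14], Section 2.3) for minimax problems and of Zhang and Lan [18] for constrained problems use $O(\sqrt\kappa)$ Jacobians per digit, and hence $O(m\sqrt\kappa)$ weighted sums. The same product appears in the dual cutting plane method of Xu [17]. It also appears in the bundle method of Lin and Zhang [12], which requires weaker hypotheses than ours. The sliding method in [18] works with Jacobian-vector products, but its bound on their number is of order $\varepsilon^{-1/2}$. When the functions can only be examined one at a time, the lower bounds of Carmon, Jambulapati, Jin and Sidford [4], [5] for convex minimax problems show that $m$ and the conditioning must enter multiplicatively.

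We show that, with weighted sums, $O(m+\sqrt\kappa)$ evaluations per digit suffice in expectation. Thus up to $\sqrt\kappa$ nonlinear constraints can be handled at the order of cost of an unconstrained problem with the same condition number. The quadratic program of [15] is replaced by linear equations built from a table of old gradients, and at most one row of the table is renewed per iteration.

The proof rests on two observations. First, the table need not follow the current Jacobian. It suffices to learn one fixed matrix, the Jacobian at the solution, because the potential function of the accelerated method pays for the difference between the two. Second, any step which must be shortened to keep the weights nearly constant lowers that potential by an amount of order $1/m$. There are therefore only $O(m)$ such steps per digit.

Several ingredients are borrowed. The acceleration is Nesterov's [14], with momentum damping as in [3]. The prediction and correction follow the extragradient pattern of [13]; learning a matrix inside such a scheme appears in [10] and [11]. Stored gradients are compared with gradients at the solution in [6]. Entropy is combined with a logarithmic barrier in [2]. Our rule for renewing the table resembles backtracking in noisy search [8].

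## 2. PRELIMINARIES

Our object is the problem

$$\min\{f^0(z)\mid f^j(z)\le0,\ j=1,\dots,m\},\qquad z\in\mathbb R^n. \tag{2.1}$$

**2.2 Assumptions.**

(i) The functions $f^0,\dots,f^m$ are convex, with $M$-Lipschitz gradients on $\mathbb R^n$.

(ii) The cost $f^0$ is $\ell$-strongly convex, $\ell>0$.

(iii) We know $\ell$, $M$ and a point $z_0$ with $\tau=-\max_{j\ge1}f^j(z_0)>0$. ¤

Let $\hat z$ be the solution and let $\Lambda$ be the least sum $\sum_{j\ge1}\lambda^j$ of Kuhn-Tucker multipliers at $\hat z$. The condition number of (2.1), written $\kappa$ above, is

$$\bar\kappa=(1+\Lambda)M/\ell. \tag{2.3}$$

We shall solve (2.1) by way of the minimax problem

$$\min_x\psi(x),\qquad \psi(x)=\max_{1\le j\le m}\phi^j(x), \tag{2.4}$$

in which every $\phi^j$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. From now on $\kappa=L/\mu$. We write $\hat x$ for the minimizer, $\hat\psi=\psi(\hat x)$, $\phi=(\phi^1,\dots,\phi^m)$ and $\bar\phi=\frac1m\sum_j\phi^j$. We are given $\mu$, $L$, a point $x_0$ and a number $\Delta>0$ with

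$$\Delta\ge\psi(x_0)-\min\bar\phi . \tag{2.5}$$

By strong convexity, any positive $\Delta\ge\psi(x_0)-\bar\phi(x_0)+\|\nabla\bar\phi(x_0)\|^2/(2\mu)$ will do.

An *evaluation* at a point $x$ with weights $u$ returns $\phi(x)$ and $\sum_ju^j\nabla\phi^j(x)$. For (2.1) it is defined likewise, with $f^0,\dots,f^m$. Arithmetic is exact and is not counted. The symbol $O(\cdot)$ hides only absolute constants.

The weights will be generated as follows. On $U=\{u\in\mathbb R^m\mid u^j>0,\ \sum u^j=1\}$ define

$$R(u)=\sum_j\Big(u^j-\frac1m\Big)\log(mu^j),\qquad \Phi(r)=\max_{u\in U}\{\langle u,r\rangle-R(u)\}.$$

The function $R$ is nonnegative and strictly convex, and tends to infinity at the boundary of $U$. Hence the maximum is attained at a unique point $u(r)$. The function $\Phi$ is nondecreasing in each variable, and $\Phi(t\mathbf 1)=t$. The Hessian of $R$ is diagonal, with entries $1/w^j$, where

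$$w^j=\frac{m(u^j)^2}{1+mu^j}\le\min\{u^j,\ m(u^j)^2\}.$$

Given $u$, define a positive semidefinite matrix $W$ and a seminorm $|\cdot|$ by

$$(Wp)^j=w^j\Big(p^j-\frac{\sum_iw^ip^i}{\sum_iw^i}\Big),\qquad |p|^2=\langle p,Wp\rangle .$$

Direct calculation gives

$$\sum_j(Wp)^j=0,\qquad \sum_j\frac{((Wp)^j)^2}{w^j}=|p|^2\le\sum_ju^j(p^j)^2. \tag{2.6}$$

**2.7 Lemma:** If $u=u(r)$ and $|p|\le3/(64\sqrt m)$, then

$$\Phi(r+p)\le\Phi(r)+\langle u,p\rangle+\tfrac23|p|^2.$$

**Proof:** By the optimality of $u$, the quantity $\Phi(r+p)-\Phi(r)-\langle u,p\rangle$ is the maximum over $u+\xi\in U$ of the concave function

$$F(\xi)=\langle\xi,p\rangle-[R(u+\xi)-R(u)-\langle\nabla R(u),\xi\rangle].$$

Put $s^2=\sum_j(\xi^j)^2/w^j$. Since $\sum\xi^j=0$, we have $\langle\xi,p\rangle\le s|p|$. If $s\le1/(8\sqrt m)$, then $|\xi^j|\le u^j/8$ for all $j$. On the segment from $u$ to $u+\xi$, the Hessian of $R$ is then at least $(8/9)^2\ge3/4$ times its value at $u$. Therefore

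$$F(\xi)\le s|p|-\tfrac38s^2\le\tfrac23|p|^2.$$

At $s=1/(8\sqrt m)$ the middle expression is nonpositive. Since $F(0)=0$, concavity gives $F\le0$ for all larger $s$. ¤

**2.8 Algorithm (Minimax Procedure)**

**Step 0:** Set $\nu=\mu/2$, $\theta=1/(2\sqrt\kappa)$, $x=v=x_0$, $A=1/\Delta$ and $r=A\psi(x_0)\mathbf1$. For each $j$, set $g^j=\nabla\phi^j(x_0)$ and $s^j=\sqrt{L\Delta}$.

**Step 1:** Set $y=(x+\theta v)/(1+\theta)$, $u=u(r)$ and $\delta=\sqrt{L/A}$.

**Comment:** Below, $W$ and $|\cdot|$ correspond to this $u$. The matrix $G$ has rows $g^j$. The Jacobian of $\phi$ at $y$ is denoted by $J$; it is never formed.

**Step 2:** Draw a standard normal vector $d\in\mathbb R^n$ and put $t=\delta/(L\|d\|^2)$. Compute

$$b^j=\frac1\delta\Big[\frac{\phi^j(y+td)-\phi^j(y)}t-\langle g^j,d\rangle\Big],\qquad \sigma=\Big(\sum_ju^j(b^j)^2\Big)^{1/2}.$$

Set $\gamma=1/(300(1+\sigma))$.

**Step 3:** With $a=\gamma\theta A$, solve for $(h,p)$ the linear equations

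$$A\nu h=-a(J^Tu+G^TWp),\qquad p=\gamma A[(1+\theta)\phi(y)-\phi(x)]+aGh. \tag{2.9}$$

Put $\omega=(A\nu\|h\|^2+|p|^2)^{1/2}$. If $\omega>1/(30\sqrt m)$, halve $\gamma$ and repeat this step.

**Step 4:** Set $\tilde u=u+Wp$ and $\tilde x=y+\theta h/(1+\theta)$. Define $(h',p')$ by

$$A\nu h'=-aJ^T\tilde u,\qquad p'=\gamma A[(1+\theta)\phi(\tilde x)-\phi(x)].$$

Call the iteration *successful* if

$$A\nu\|h'-h\|^2+|p'-p|^2\le\omega^2/9. \tag{2.10}$$

**Step 5:** If $\sigma=0$, go to Step 6. Otherwise draw an index $j$ with probability $u^j(b^j)^2/\sigma^2$. If $\|\nabla\phi^j(y)-g^j\|>s^j$, double $s^j$. If not, replace $g^j$ by $\nabla\phi^j(y)$ and halve $s^j$.

**Step 6:** If the iteration is successful, replace $x,v,r,A$ by

$$x_+=\frac{Ax+a(v+h)}{A+a},\qquad v_+=\frac{A(v+h')+ay}{A+a},\qquad r_+=r+p',\qquad A_+=A+a.$$

In either case, go to Step 1. ¤

Step 0 takes $m$ evaluations. An iteration takes at most six, since repeating Step 3 requires none. Eliminating $h$ from (2.9) leaves a system of order $m$ involving $GG^T$, which can be updated in $O(mn)$ operations when a row changes. We shall often use the identity $L\theta^2=\nu/2$.

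**2.11 Lemma:** Step 3 is well defined and terminates. If it halves $\gamma$ at least once, it ends with $\omega>1/(60\sqrt m)$. In all cases $\tilde u\in U$ and $\tilde u\ge u/2$.

**Proof:** Eliminating $p$ from (2.9) gives a positive definite system for $h$, so there is a unique solution. The vector $\zeta=(\sqrt{A\nu}\,h,W^{1/2}p)$ has norm $\omega$ and satisfies $(I+\gamma S)\zeta=\gamma\beta$, where $S$ is skew-symmetric and neither $S$ nor $\beta$ depends on $\gamma$. In a unitary eigenbasis of $S$, with eigenvalues $i\alpha_k$,

$$\omega^2=\sum_k\frac{\gamma^2|\beta_k|^2}{1+\gamma^2\alpha_k^2}.$$

Thus $\omega\to0$ as $\gamma\to0$, and halving $\gamma$ reduces $\omega$ by at most a factor of two. Finally, (2.6) gives $\sum\tilde u^j=1$ and $|\tilde u^j-u^j|\le\sqrt m\,u^j\omega\le u^j/30$. ¤

## 3. THE MINIMAX PROCEDURE

With each iteration we associate the quantities

$$e^j=\frac{\nabla\phi^j(y)-g^j}\delta,\qquad q^j=\frac{\nabla\phi^j(y)-\nabla\phi^j(\hat x)}\delta,$$

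$$D=\sum_ju^j\|e^j\|^2,\qquad B=1+\sum_ju^j\|q^j\|^2 .$$

They are determined before the random choices of that iteration, and the algorithm does not know them. The number $D$ measures the error of the table. The number $B$ measures the distance from $J$ to the Jacobian at the solution.

**3.1 Lemma:** After any number of iterations, whatever the random choices,

$$\frac A2[\psi(x)-\hat\psi]+\frac18\sum[\omega^2+\gamma\theta(B-1)]\le2+\log(2mA\Delta), \tag{3.2}$$

where the sum is over the successful iterations performed so far.

**Proof:** We first show that $A\phi(x)\le r$ componentwise. This holds initially. In a successful iteration,

$$A_+x_+=(1-\gamma)Ax+\gamma A(1+\theta)\tilde x,$$

and the two coefficients on the right are nonnegative with sum $A_+$. Convexity gives $A_+\phi(x_+)\le A\phi(x)+p'\le r_+$.

Next we estimate the change in

$$\Pi=\Phi(r)-A\hat\psi+\tfrac12A\nu\|v-\hat x\|^2$$

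during a successful iteration. By (2.10), $|p'|\le4\omega/3\le3/(64\sqrt m)$. Apply Lemma 2.7, substitute $u=\tilde u-Wp$, and expand about $p$:

$$\begin{aligned}\Phi(r_+)-\Phi(r)&\le\langle\tilde u,p'\rangle-\tfrac13|p|^2+\tfrac13\langle Wp,p'-p\rangle+\tfrac23|p'-p|^2\\&\le\langle\tilde u,p'\rangle-\tfrac14|p|^2+|p'-p|^2.\end{aligned} \tag{3.3}$$

Let $l(\xi)=\phi(y)+J(\xi-y)$. Since $(1+\theta)\tilde x=x+\theta(v+h)$ and $l(x)\le\phi(x)$, the Lipschitz condition gives

$$(1+\theta)\phi(\tilde x)\le\phi(x)+\theta\,l(v+h)+\tfrac12L\theta^2\|h\|^2\mathbf1 .$$

Because $\tilde u\in U$ and $\gamma\le1$, it follows that

$$\langle\tilde u,p'\rangle\le a\langle\tilde u,l(\hat x)\rangle-A\nu\langle h',v+h-\hat x\rangle+\tfrac14A\nu\|h\|^2. \tag{3.4}$$

The difference $\phi^j(\hat x)-l^j(\hat x)$ is at least $\frac\mu2\|y-\hat x\|^2$. It is also at least $\|\nabla\phi^j(y)-\nabla\phi^j(\hat x)\|^2/(2L)$ ([14], Theorem 2.1.5). Averaging these two bounds and using $\tilde u\ge u/2$, we get

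$$a\langle\tilde u,l(\hat x)\rangle\le a\hat\psi-\tfrac12a\nu\|y-\hat x\|^2-\tfrac18\gamma\theta(B-1). \tag{3.5}$$

We also have the identity

$$-2\langle h',v+h-\hat x\rangle=\|v-\hat x\|^2-\|v+h'-\hat x\|^2+\|h'-h\|^2-\|h\|^2$$

and, by convexity of the squared norm,

$$A_+\|v_+-\hat x\|^2\le A\|v+h'-\hat x\|^2+a\|y-\hat x\|^2.$$

These two relations, together with (3.3)–(3.5) and (2.10), yield

$$\Pi_+-\Pi\le-\tfrac14\omega^2+\tfrac19\omega^2-\tfrac18\gamma\theta(B-1)\le-\tfrac18[\omega^2+\gamma\theta(B-1)]. \tag{3.6}$$

Initially $\Pi\le3/2$, since $\frac\mu2\|x_0-\hat x\|^2\le\psi(x_0)-\hat\psi\le\Delta$.

To bound $\Pi$ from below, let $\eta=1/(2A\Delta)\le1/2$. Let $u'$ put weight $\eta/m$ on every index and an additional weight $1-\eta$ on an index attaining $\psi(x)$. Then $R(u')\le\log(m/\eta)$. Also $\bar\phi(x)\ge\hat\psi-\Delta$, by (2.5). Hence

$$\Pi\ge A\langle u',\phi(x)\rangle-A\hat\psi-R(u')\ge\frac A2[\psi(x)-\hat\psi]-\frac12-\log(2mA\Delta).$$

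Summing (3.6) now gives (3.2). ¤

In particular, the algorithm always has the computable error bound

$$\psi(x)-\hat\psi\le\varepsilon(A),\qquad \varepsilon(A)=\frac2A[2+\log(2mA\Delta)]. \tag{3.7}$$

It remains to show that $A$ grows quickly.

**3.8 Lemma:** Conditionally on the past, with probability at least $0.97$ an iteration is successful and satisfies

$$\frac{\sqrt D}{100}-\frac12\le\sigma\le10\sqrt D+\frac12. \tag{3.9}$$

**Proof:** Let $Q^2=\sum_ju^j\langle e^j,d\rangle^2$, with $Q\ge0$. The choice of $t$ gives $0\le b^j-\langle e^j,d\rangle\le1/2$, so that $|\sigma-Q|\le1/2$. This proves (3.9) if $D=0$.

If $D>0$, then $Q^2/D=\sum\alpha_k\xi_k^2$, where the $\xi_k$ are independent standard normal variables, $\alpha_k\ge0$ and $\sum\alpha_k=1$. For $\eta>0$,

$$\mathbb P(Q\le\eta\sqrt D)\le\sqrt e\ \mathbb E\exp\Big(-\frac{Q^2}{2\eta^2D}\Big)=\sqrt e\prod_k\Big(1+\frac{\alpha_k}{\eta^2}\Big)^{-1/2}\le\sqrt e\,\eta . \tag{3.10}$$

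Markov's inequality gives $\mathbb P(Q>10\sqrt D)\le0.01$. Taking $\eta=0.01$, we see that (3.9) has probability at least $0.97$.

We now show that (3.9) implies success. Subtracting the equations of Steps 3 and 4 gives

$$A\nu(h'-h)=-a\delta\sum_j(Wp)^je^j,\qquad p'^j-p^j=a\delta\langle e^j,h\rangle+\beta^j,$$

where the Taylor remainders satisfy $0\le\beta^j\le\gamma A\nu\|h\|^2/4\le\gamma\omega$. Since $a\delta\le\gamma\sqrt{A\nu}$, the Cauchy-Schwarz inequality and (2.6) give

$$\sqrt{A\nu}\,\|h'-h\|\le\gamma\sqrt D\,|p|,\qquad |p'-p|\le\gamma\sqrt D\sqrt{A\nu}\,\|h\|+\gamma\omega .$$

The left side of (2.10) is therefore at most $\gamma^2(1+\sqrt D)^2\omega^2$. Under (3.9) we have $1+\sqrt D\le100(1+\sigma)\le1/(3\gamma)$, and (2.10) follows. ¤

To follow the progress of the table, define

$$S^j=\max\{4\|g^j-\nabla\phi^j(\hat x)\|,\ s^j,\ \delta\},\qquad \Psi=\sum_j\log\frac{(S^j)^2}{s^j\delta}\ \ge0 .$$

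**3.11 Lemma:** Step 5 never increases $\Psi$ by more than $\log50$. If $D>10^{10}B$, the expected change of $\Psi$ in Step 5, conditionally on the preceding iterations, is at most $-1/2$.

**Proof:** If $s^j$ is doubled, then $S^j$ at most doubles, and the increase is at most $\log2$. Otherwise $g^j$ moves by at most $s^j$. Then $S^j$ grows by at most a factor of five, and the increase is at most $\log50$.

Call $j$ *good* if $\|e^j\|\ge8\max\{1,\|q^j\|\}$. We claim that drawing a good index lowers $\Psi$ by at least $\log2$.

If $\delta\|e^j\|>s^j$, then

$$4\|g^j-\nabla\phi^j(\hat x)\|\ge4\delta(\|e^j\|-\|q^j\|)\ge\tfrac72\delta\|e^j\|>2s^j.$$

Doubling $s^j$ thus leaves $S^j$ unchanged, as required.

If $\delta\|e^j\|\le s^j$, then both $4\delta\|q^j\|$ and $\delta$ are at most $s^j/2$. The new values of $S^j$ and $s^j$ therefore both equal half the old $s^j$. The old value of $(S^j)^2/s^j$ was at least $s^j$, so the claim holds in this case too.

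Now suppose that $D>10^{10}B$. For an index which is not good,

$$\mathbb E(b^j)^2\le2\|e^j\|^2+\tfrac12\le129(1+\|q^j\|^2).$$

The sum of $u^j(b^j)^2$ over these indices thus has expectation at most $129B$. Under (3.9), $\sigma\ge500\sqrt B$. Hence the probability that no good index is drawn is at most $0.03+129/500^2<0.04$. Finally, $-0.96\log2+0.04\log50<-1/2$. ¤

**3.12 Theorem:** Suppose that the $\phi^j$ are $\mu$-strongly convex with $L$-Lipschitz gradients, and that (2.5) holds. Then the iterates of Algorithm 2.8 always satisfy (3.7). For every $\varepsilon\in(0,\Delta]$, the expected number of evaluations until $\varepsilon(A)\le\varepsilon$ is

$$O\Big((m+\sqrt\kappa)\log\frac{2m\Delta}\varepsilon\Big).$$

**Proof:** Put $H=\log(2m\Delta/\varepsilon)$. Consider the iterations performed until $\varepsilon(A)\le\varepsilon$ first holds, but at most $k$ of them. Our estimates will not depend on $k$.

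Since $2+\log s\le2\sqrt s$, each of these iterations begins with $A\Delta<32m\Delta^2/\varepsilon^2$, and it less than doubles $A$. Thus $\log(A\Delta)$ and the right side of (3.2) remain $O(H)$. Over the successful iterations,

$$\sum\gamma\theta\le2\sum\log(1+\gamma\theta)=2\log(A\Delta).$$

Combining this with (3.2), we obtain

$$\sum\omega^2=O(H),\qquad\sum\gamma B=O(\sqrt\kappa\,H). \tag{3.13}$$

Call an iteration *productive* if it is successful and either $\omega>1/(60\sqrt m)$ or $\gamma B\ge10^{-9}$. By (3.13), the number of productive iterations is always $O((m+\sqrt\kappa)H)$.

Let $N_1$ count the iterations with $D\le10^{10}B$, and let $N_2$ count the others. An iteration of the first kind is productive whenever it is successful and (3.9) holds. Indeed, if $\gamma$ was halved, this follows from Lemma 2.11. If it was not, then $1+\sigma\le2\cdot10^6\sqrt B$, and so $\gamma B\ge10^{-9}$. The kind of an iteration is determined by the past. Lemma 3.8 therefore gives

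$$\mathbb EN_1=O((m+\sqrt\kappa)H).$$

Initially $4\|g^j-\nabla\phi^j(\hat x)\|\le4L\sqrt{2\Delta/\mu}=\sqrt{32\kappa}\,\delta$ and $s^j=\delta$, so that $\Psi\le m\log(32\kappa)$. Replacing $A$ by $A_+$ lowers $\delta$ and increases $\Psi$ by at most $\frac m2\log(A_+/A)$. Since $\Psi\ge0$, Lemma 3.11 implies

$$\tfrac12\mathbb EN_2\le m\log(32\kappa)+O(mH)+(\log50)\,\mathbb EN_1 .$$

Moreover, $m\log\sqrt\kappa\le m\log m+\sqrt\kappa$. Hence $\mathbb E(N_1+N_2)=O((m+\sqrt\kappa)H)$. The theorem follows by letting $k\to\infty$ and using monotone convergence. ¤

Suppose that the $\phi^j$ are only convex, and that a minimizer is known to lie within distance $\rho$ of $x_0$. Add $\varepsilon\|x-x_0\|^2/(2\rho^2)$ to each $\phi^j$ and solve to accuracy $\varepsilon/2$. The theorem then gives a bound of order $m+\sqrt{L\rho^2/\varepsilon}$, multiplied by one logarithm.

## 4. THE METHOD OF FEASIBLE DIRECTIONS

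We return to (2.1). Let $\chi(x)=\max\{0,f^1(x),\dots,f^m(x)\}$, and put

$$\Delta_0=\max_{j\ge1}|f^j(z_0)|+\frac2\ell\max_{j\ge0}\|\nabla f^j(z_0)\|^2,\qquad\Gamma=1+\frac2\tau[f^0(z_0)-f^0(\hat z)].$$

The following method needs neither $\Lambda$ nor $\Gamma$.

**4.1 Algorithm**

**Step 0:** Set $i=0$ and $c=\max\{1,m^2\ell/M\}$.

**Step 1:** Start a new run of Algorithm 2.8 on the $m+1$ functions $f^0,\ f^0+cf^1,\dots,f^0+cf^m$, with $x_0=z_0$, $\mu=\ell$, $L=(1+c)M$ and $\Delta=c^2\Delta_0$.

**Step 2:** Perform one iteration of the run, obtaining $x$ and $A$. If $c\chi(x)>2\varepsilon(A)$, double $c$ and go to Step 1.

**Step 3:** Set

$$z'=\frac{\tau x+\chi(x)z_0}{\tau+\chi(x)},\qquad h_i=z'-z_i .$$

If $f^0(z')<f^0(z_i)$, set $z_{i+1}=z_i+h_i$; otherwise set $z_{i+1}=z_i$. Increase $i$ by one and go to Step 2. ¤

**4.2 Theorem:** Under Assumptions 2.2, all the points $z_i$ and $z_i+h_i$ are feasible, and $f^0(z_i)$ is nonincreasing. Let $N(\varepsilon)$ be the number of evaluations until $f^0(z_i)-f^0(\hat z)\le\varepsilon$. Then, for $0<\varepsilon\le\Delta_0$,

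$$\mathbb EN(\varepsilon)=O\Big((m+\sqrt{\bar\kappa})\log\frac{2m\Gamma\Delta_0}\varepsilon\Big).$$

**Proof:** For $j\ge1$ we have $f^j(x)\le\chi(x)$ and $f^j(z_0)\le-\tau$, so $f^j(z')\le0$ by convexity. The first assertions follow.

In each run $\psi=f^0+c\chi$ and $\hat\psi\le f^0(\hat z)$. The value of $\Delta$ is admissible by the remark after (2.5). The Kuhn-Tucker conditions give $f^0(x)+\Lambda\chi(x)\ge f^0(\hat z)$ for all $x$. Hence (3.7) implies

$$f^0(x)-f^0(\hat z)\le\varepsilon(A),\qquad(c-\Lambda)\chi(x)\le\varepsilon(A).$$

Thus $c$ is doubled only when $c<2\Lambda$, and it never exceeds $\bar c=\max\{1,m^2\ell/M,4\Lambda\}$. Since $\Lambda\tau\le f^0(z_0)-f^0(\hat z)$, we have $\bar c\le2m^2\Gamma$.

Whenever Step 3 is reached, $\chi(x)\le2\varepsilon(A)$, and convexity gives

$$f^0(z')-f^0(\hat z)\le\varepsilon(A)+\frac{\chi(x)}\tau[f^0(z_0)-f^0(\hat z)]\le\Gamma\varepsilon(A). \tag{4.3}$$

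By the time $\varepsilon(A)\le\varepsilon/\Gamma$, a run has therefore either ended or produced the required point. Since $\sqrt{cM/\ell}\ge m$, Theorem 3.12 bounds its expected cost up to that time by

$$O\big(\sqrt{cM/\ell}\,\log(2m\Gamma\Delta_0/\varepsilon)\big).$$

As $c$ doubles, these bounds form a geometric progression. The proof is completed by noting that $\sqrt{\bar cM/\ell}=O(m+\sqrt{\bar\kappa})$. ¤

The second method in [15] saves work by ignoring constraints which are far from active. We obtain the same benefit through the following changes to Algorithm 4.1.

Start with $c=1$ and a working set $I=\{1,\dots,m\}$. In Steps 1 and 2 use only the constraints in $I$, and write $\chi_I$ for their violation. Continue to use the full $\chi$ in Step 3. After Step 3, put

$$\rho=\big(2[f^0(z')-\psi(x)+\varepsilon(A)]/\ell\big)^{1/2}$$

and delete from $I$ every $j$ such that

$$f^j(z')+\rho\,[\|\nabla f^j(z_0)\|+M\|z'-z_0\|+M\rho]<0. \tag{4.4}$$

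If $I$ has changed, go to Step 1.

**4.5 Theorem:** Suppose that Assumptions 2.2 hold and that $\bar m$ constraints are active at $\hat z$. Then the modified algorithm has feasible iterates with nonincreasing cost, and

$$\limsup_{\varepsilon\to0}\frac{\mathbb EN(\varepsilon)}{\log(1/\varepsilon)}=O(\bar m+\sqrt{\bar\kappa}).$$

**Proof:** Feasibility and monotonicity hold as before. Since $\psi(x)-\varepsilon(A)\le f^0(\hat z)$ and $z'$ is feasible, strong convexity gives $\|z'-\hat z\|\le\rho$. Thus (4.4) implies $f^j(\hat z)<0$, and no active constraint is deleted. The problem restricted to $I$ consequently has the same solution and multipliers as (2.1), and $c$ is again doubled only when $c<2\Lambda$. Only finitely many pairs $(I,c)$ can occur, each in at most one run.

Fix such a pair and let $\hat x$ minimize its function $\psi$. Throughout its run, $\|x-\hat x\|^2\le2\varepsilon(A)/\ell$. If $\chi_I(\hat x)>0$, the run ends in Step 2 once $\varepsilon(A)$ falls below a threshold depending only on the problem and the pair.

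If $\chi_I(\hat x)=0$, then $\hat x=\hat z$. In that case $z'\to\hat z$ and $\rho\to0$ uniformly as $\varepsilon(A)\to0$. If $I$ contains an inactive constraint, (4.4) again ends the run at a fixed threshold. By Theorem 3.12, the total expected cost of the runs considered so far is finite and independent of $\varepsilon$.

In any remaining run, $I$ is the active set and $\hat x=\hat z$. The optimality condition for $\psi$ then supplies multipliers with sum at most $c$, so that $c\ge\Lambda$. There are therefore at most two such runs, and in them $c\le\max\{1,4\Lambda\}$. For small $\varepsilon(A)$ we have $\chi(x)=\chi_I(x)$, so (4.3) holds. Theorem 3.12, applied to $\bar m+1$ functions, gives the result. ¤

## 5. A LOWER BOUND

We now show that both $m$ and $\sqrt\kappa$ are needed in Theorem 3.12. The first half of the proof adapts the classical chain example [14] and its randomized form [16]. The second half follows the approach of [1] and uses two published facts. Let $X$ be an $n\times n$ matrix of independent standard normal entries.

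**(a)** (See [1].) After any $k<n$ adaptively chosen products with $XX^T$, there is a standard normal matrix $Y$ of order $n-k$, independent of the queries and answers, such that $\lambda_{\min}(XX^T)\le\lambda_{\min}(YY^T)$.

**(b)** (See [7].) As $n\to\infty$, $\ \mathbb P(n\lambda_{\min}(XX^T)\le\eta^2)\to1-\exp(-\eta-\eta^2/2)$ for each $\eta>0$.

**5.1 Theorem:** Let $\kappa\ge8$ and $\Delta/\varepsilon\ge(m\kappa)^6$. Consider a method, possibly randomized, which accesses (2.4) only through evaluations. Suppose that it always returns a point with $\psi(x)-\hat\psi\le\varepsilon$, for every problem with parameters $m,\mu,L,\Delta$ in every dimension. Then on some such problem its expected number of evaluations is at least

$$c_0\big(m+\sqrt\kappa\log(\Delta/\varepsilon)\big),$$

where $c_0>0$ is an absolute constant.

**Proof:** We treat the two terms separately, with $x_0=0$.

*The term in $\kappa$.* Scale so that $\Delta=L/16$, and let $k=\lfloor\frac1{16}\sqrt\kappa\log(\Delta/\varepsilon)\rfloor\ge2$. Choose uniformly random orthonormal vectors $v_1,\dots,v_p$, with $p>k$. Put $\xi_i=\langle v_i,x\rangle$, $\xi_0=1$ and $\xi_{p+1}=0$. Let every $\phi^j$ equal

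$$\mu\|x\|^2+\frac L{16}\sum_{i=0}^p\Big[|\xi_i-\xi_{i+1}|-\eta\sqrt{1+\|x\|^2}\Big]_+^2 .$$

This function is continuously differentiable and piecewise twice differentiable. Its Hessian is within $O(pL\eta)$ of a matrix with spectrum in $[2\mu,2\mu+L/2]$. It is therefore admissible for small $\eta>0$, uniformly in $n$.

For $\eta=0$ and $p\to\infty$, the minimizer has coordinates $\xi_i\to\alpha^i$, where $\alpha^{-1/2}-\alpha^{1/2}=4/\sqrt\kappa$. In particular $\alpha\ge\exp(-4/\sqrt\kappa)$. Take $p$ large and then $\eta$ small. Every point with $|\xi_k|\le\eta\|x\|/2$ then lies at distance at least $\alpha^k/2$ from the minimizer. Its error is at least

$$\mu\alpha^{2k}/8\ge2\sqrt{\varepsilon\Delta}/\kappa>\varepsilon .$$

Simulate the first $k$ queries of the method, counting its output as a query, and answer the $s$-th query with the sum truncated to $i<s$. The $s$-th query $x$ then depends only on $v_1,\dots,v_{s-1}$ and on the random choices of the method. Conditionally on these, $\mathbb E\xi_i^2\le\|x\|^2/(n-p)$ for $i\ge s$.

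For large $n$, with probability at least $1/2$, we therefore have $|\xi_i|\le\eta\|x\|/2$ for every query $s\le k$ and every $i\ge s$. On this event the simulated answers are the true ones, and the method cannot stop after fewer than $k$ evaluations.

*The term in $m$.* By the first part, it suffices to treat large $m$. Scale so that $\mu=\varepsilon=1$, and let $n=\lfloor m/2\rfloor$. Let $b$ be a standard normal vector, independent of $X$ and revealed to the method. Use the functions

$$\tfrac12\|x\|^2\pm n^5(XX^Tx-b)^j,\qquad j=1,\dots,n,$$

together with $\frac12\|x\|^2$ if $m$ is odd. Condition (2.5) holds with probability $1-o(1)$. An evaluation can be simulated by two products with $XX^T$.

Let $x^*=(XX^T)^{-1}b$. By rotational invariance, $\|X^{-1}b\|$ is distributed as $\|b\|/|\xi|$, with $\xi$ standard normal. Applying (3.10) conditionally on $X$ shows that $\|X^{-1}\|_F^2/n$ is bounded in probability, where $\|\cdot\|_F$ is the Frobenius norm. Since $\mathbb E(\|x^*\|^2\mid X)\le\|X^{-1}\|_F^4$, the same is true of $\|x^*\|/n$.

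A correct output $x$ satisfies $\psi(x)\le\frac12\|x^*\|^2+1$. Hence $\|x\|/n$ is bounded in probability, and $\|XX^Tx-b\|\to0$ in probability.

Fix $C$, and let $\mathcal S$ be the event that the method stops within $n/4$ evaluations with $\|x\|\le Cn$. Fix $\eta\in(0,1)$. By (a) and (b), the probability that $\mathcal S$ occurs together with $\lambda_{\min}(XX^T)\le2\eta^2/n$ is at least $\eta\,\mathbb P(\mathcal S)/2-o(1)$. On that event, a corresponding unit eigenvector $v$ satisfies

$$|\langle v,b\rangle|\le2C\eta^2+\|XX^Tx-b\|.$$

But $\langle v,b\rangle$ is standard normal, so this inequality has probability at most $2C\eta^2+o(1)$. Since $\eta$ is arbitrary, $\mathbb P(\mathcal S)\to0$, uniformly over the methods. Taking $C$ large, we conclude that, for large $m$, more than $n/4$ evaluations are used on an admissible problem with probability at least $1/2$. ¤

## 6. CONCLUSION

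When work is counted in gradients of the Lagrangian, the conflict described in [15] between a good rate and cheap direction finding can be removed under Assumptions 2.2. The active constraints add $O(\bar m)$ expected evaluations per digit to the accelerated cost $O(\sqrt{\bar\kappa})$. This requires neither a vertex solution, nor independent constraint gradients, nor strict complementarity. For the minimax problem, in the range of Theorem 5.1, our bound is optimal within a constant factor when $m\le\sqrt\kappa$, and within one logarithm otherwise.

The result has limitations. Our smoothness and strong convexity hypotheses are global, whereas those of [15] are local, and the functions must be available at infeasible trial points. The numerical constants are large, having been chosen to keep the proofs short, and we make no claim about practical performance. We do not know whether a deterministic method can attain the same bound, or whether the term $m$ must carry the logarithm.
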